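# The Price of Not Knowing the Decay in Differentially Private Sums under Continual Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The most accurate private algorithms for decaying sums fix the decay function before the stream starts. We ask how much accuracy is lost when one release has to serve every decay function, and we determine the loss to leading order. On streams of length $T$, a single noisy copy of the stream answers the decaying sums of every non-increasing $f$. Its mean-squared error is at most $(C_*+o(1))\ln\ln T$ times that of the best factorization mechanism built for $f$ alone, where
$$C_*=\frac{2\pi^2}{36+\pi^2-14\zeta(3)}=0.6797\ldots$$
No factorization mechanism has a smaller constant. The same release is optimal for polynomial decays, exponential decays and sliding windows, where the constants are $1/4$, $1/2$ and $\pi^2/16$.

A loss of order $\log\log T$ is unavoidable for every differentially private algorithm, even offline and on random bits. Under concentrated differential privacy, our constants are optimal among all algorithms in the high-privacy limit.

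## 1 Introduction

A decaying sum weights the item that arrived $n-1$ steps ago by $f(n)$, for a non-increasing function $f$. Different readers of the same data want different weights. One reader of infection counts wants a weekly window, another wants an exponential average, and a third fits the decay rate after seeing the data.

Privacy under continual observation goes back to Dwork et al. [DNPR10] and Chan et al. [CSS11]. Bolot et al. [BFM+13] extended it to windows, exponential decay and polynomial decay. Henzinger, Upadhyay, and Upadhyay [HUU24] replaced these separate algorithms by one framework, which factorizes the matrix of $f$ through the square root of its symbol. Their recipe is the same for every $f$, but the release it produces depends on $f$. This has two consequences:

1. The curator must know the decay before the stream starts.
2. Running the algorithm for several decays divides the privacy budget among them.

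We ask whether one release can serve all decays, each about as well as if it had been the only one. It can, up to a factor of order $\log\log T$, and this factor is necessary.

### 1.1 Main Result

A *decay* is a non-increasing function $f:\mathbb N_+\to[0,\infty)$ with $f(1)=1$. Let $M_f$ be the $T\times T$ lower-triangular matrix with $M_f[t,j]=f(t-j+1)$ for $t\ge j$. Write $\|L\|_{2\to\infty}$ and $\|R\|_{1\to2}$ for the largest Euclidean norm of a row of $L$ and of a column of $R$. The factorization norms are
$$\gamma_2(M)=\min_{LR=M}\|L\|_{2\to\infty}\|R\|_{1\to2},\qquad \gamma_F(M)=\min_{LR=M}\|L\|_F\|R\|_{1\to2}.$$
The factorization mechanism [LHR+10] publishes a noisy version of $Rx$, and multiplying by $L$ is post-processing. So one release serves a family of decays when their factorizations share the right factor.

**Definition 1 (Price of a family).** For a family $\mathcal G$ of decays, let
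$$\Pi_2(\mathcal G,T)=\inf\sup_{f\in\mathcal G}\frac{\|L_f\|_{2\to\infty}^2\|R\|_{1\to2}^2}{\gamma_2(M_f)^2},\qquad \Pi_F(\mathcal G,T)=\inf\sup_{f\in\mathcal G}\frac{\|L_f\|_F^2\|R\|_{1\to2}^2}{\gamma_F(M_f)^2}.$$
The infima range over all $R$ and $(L_f)_{f\in\mathcal G}$, of any shape, with $L_fR=M_f$.

**Theorem 2 (All decays).** For the family $\mathcal D$ of all decays, both $\Pi_2(\mathcal D,T)$ and $\Pi_F(\mathcal D,T)$ equal $(C_*+o(1))\ln\ln T$.

We also determine the price of the three families considered in [BFM+13, HUU24].

**Theorem 3 (Special families).** For each family below, both prices equal $(C_{\mathcal G}+o(1))\ln\ln T$. One right factor attains these three bounds and that of Theorem 2.

| Family $\mathcal G$ | $f(n)$ | $C_{\mathcal G}$ |
|---|---|---|
| polynomial decays | $n^{-c}$, real $c>0$ | $1/4$ |
| exponential decays | $\alpha^{1-n}$, $\alpha\ge1$ | $1/2$ |
| sliding windows | $\mathbf 1_w(n)=\mathbf 1[n\le w]$, $w\in\mathbb N_+$ | $\pi^2/16=0.6168\ldots$ |

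From now on $\mathcal G$ is one of these three families or $\mathcal D$, and $C_{\mathcal D}=C_*$.

On $\{1,\dots,T\}$ every decay is a mixture of windows, yet $C_*>\pi^2/16$, so windows are not the hardest case. Our extremal decays are windows of length about $w$ whose far edge is blurred on all scales between $w^{\pi/8}$ and $w^{1/2}$.

### 1.2 Applications in Differential Privacy

Streams lie in $[0,1]^T$, and two streams are neighbors if they differ in one coordinate. Let $dm=d\theta/2\pi$ on $[-\pi,\pi]$. For $T\ge16$, put $\ell=\ln T$ and $\kappa=(\ln\ell)^{1/3}$, and define
$$\omega(u)=\begin{cases}1/\kappa&u<\kappa\\ \min\{u,\ell/\kappa\}&u\ge\kappa,\end{cases}\qquad S(\theta)=\frac1T+|1-e^{i\theta}|\;\omega\Big(\ln\frac1{|\theta|}-\kappa\Big),\qquad \Lambda=\int\frac{dm}{S}.$$

> **Algorithm 1** (One release for all decays). *Input:* the length $T$ and a noise multiplier $\sigma$.
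> 1. Let $\Sigma[j,k]=\int S(\theta)e^{i(j-k)\theta}dm$ for $-T<j,k\le T$. Sample $\eta\sim\mathcal N(0,\sigma^2\Lambda\Sigma)$.
> 2. Publish $y_t=\eta_t$ for $t\le0$. On receiving $x_t$, publish $y_t=x_t+\eta_t$.
> 3. A reader with decay $f$ estimates $(M_fx)_t$ by $\mathsf A_f(y)_t=\sum_{n=1}^Tf(n)y_{t-n+1}$.

**Theorem 4.** Algorithm 1 is $(\epsilon,\delta)$-differentially private for $\epsilon,\delta\in(0,1)$ and $\sigma=\sqrt{2\ln(1.25/\delta)}/\epsilon$. It is $\rho$-zCDP for $\sigma^2=1/(2\rho)$. For all $f\in\mathcal G$ and $t\le T$, the estimate is unbiased and has variance at most
$$(C_{\mathcal G}+o(1))\,\sigma^2\ln\ln T\cdot\gamma_F(M_f)^2/T .$$
Moreover,
$$\mathbb E\,\sup_{f\in\mathcal D}\frac{\|\mathsf A_f(y)-M_fx\|_\infty}{\gamma_2(M_f)}=O\big(\sigma\sqrt{\ln T\,\ln\ln T}\big).$$

The last bound allows $f$ to be chosen after looking at the release. The next theorem makes no assumption on the form of the mechanism.

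**Theorem 5.** Let $\mathsf M$ be a mechanism on $\{0,1\}^T$ with fixed privacy parameters. Suppose that either

- $\mathsf M$ is $(\epsilon,\delta)$-differentially private with $\epsilon>0$ and $\delta<1$, and $B=4(\sinh^2(\epsilon/2)+\delta)/(1-\delta)$; or
- $\mathsf M$ is $\rho$-zCDP with $0<\rho<2$, and $B=2\rho/(1-\rho/2)$.

Then for any estimators $(\mathsf A_f)_{f\in\mathcal G}$ there is an $f\in\mathcal G$ such that, for uniformly random $x$,
$$\frac1T\,\mathbb E\|\mathsf A_f(\mathsf M(x))-M_fx\|_2^2\ge\frac{C_{\mathcal G}-o(1)}{B}\,\ln\ln T\cdot\gamma_2(M_f)^2 .$$

A mechanism built for $f$ has mean-squared error at most $\sigma^2\gamma_2(M_f)^2$. So for fixed $\epsilon,\delta\in(0,1)$, every single release loses a factor $\Omega(\log\log T)$ on some decay. Under $\rho$-zCDP, Theorems 4 and 5 match up to the factor $1-\rho/2$.

These results are asymptotic, and the $o(1)$ terms vanish slowly. We do not determine the optimal dependence on $\delta$, or the price under pure differential privacy.

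**Comparison with prior work.** The closest result is the all-windows algorithm of Bolot et al. [BFM+13]. Its error bound exceeds their single-window bound by a power of $\log w$. We know of no earlier proof that any unbounded loss is necessary, and of no earlier sharp bound for any of the four families. Section 4 gives details and credits the ideas we use.

## 2 Useful Preliminaries and Results

All asymptotic notation refers to $T\to\infty$ and is uniform in $f$. We write $z=e^{i\theta}$, $\|g\|_1=\int|g|\,dm$ and $H_w=\sum_{n\le w}1/n$.

### 2.1 Symbols

Let $p_w=f(w)-f(w+1)\ge0$ and $H(f)=\sum_nf(n)/n$. If $H(f)<\infty$, then $f=\sum_wp_w\mathbf 1_w$ and $H(f)=\sum_wp_wH_w$. Define
$$h_f(z)=\sum_wp_w(1-z^w),\qquad g_f(z)=\frac{h_f(z)}{1-z}.$$
We use the classical bounds on Lebesgue constants,
$$\tfrac4{\pi^2}H_w\le\|g_{\mathbf 1_w}\|_1=O(H_w).\tag{1}$$
The lower bound follows by cutting $\|g_{\mathbf 1_w}\|_1\ge\frac2\pi\int_0^{w\pi/2}\frac{|\sin y|}y\,dy$ at the multiples of $\pi/2$. By (1), the series $g_f=\sum_wp_wg_{\mathbf 1_w}$ converges in $L^1$. Its Fourier series is the symbol $\sum_{n\ge0}f(n+1)z^n$.

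For $u\ge0$, let $F(u)=\sum_{w>e^u}p_w=f(\lfloor e^u\rfloor+1)$. Since $uF(u)\le\int_0^uF$,
$$\int_0^\infty F\,du=\sum_wp_w\ln w\le H(f),\qquad\int_0^\infty uF^2\,du\le\tfrac12H(f)^2.\tag{2}$$

The *tapered* decay is $\tilde f(n)=f(n)\big(1-\frac{n-1}T\big)_+$. With $e_\theta=T^{-1/2}(e^{ij\theta})_{j=1}^T$, summing along diagonals gives
$$e_\theta^\top M_f\,\overline{e_\theta}=g_{\tilde f}(e^{i\theta}).\tag{3}$$
For a function $J\ge0$ on $[-\pi,\pi]$, put
$$\mathcal E_J(f)=\int\frac{|g_{\tilde f}|^2}{4+J}\,dm .$$
One can read $J(\theta)$ as the privacy budget spent on frequency $\theta$. The constant $4$ is needed only for Theorem 5.

**Lemma 6.**

(a) For every $R$ with $\|R\|_{1\to2}\le1$ there is a $J\ge0$ with $\int J\,dm\le1$ such that $LR=M_f$ implies $\|L\|_F^2/T\ge\mathcal E_J(f)$.

(b) If $H(f)<\infty$, then $\|g_{\tilde f}\|_1\le\gamma_F(M_f)/\sqrt T\le\gamma_2(M_f)\le\|g_f\|_1$.

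*Proof.* Let $J(\theta)=\|R\overline{e_\theta}\|_2^2$. Then $\int J\,dm=\|R\|_F^2/T\le1$, and likewise $\int\|L^\top e_\theta\|_2^2\,dm=\|L\|_F^2/T$. By (3), $|g_{\tilde f}|^2\le\|L^\top e_\theta\|_2^2\,J$. This gives (a) and, by Cauchy–Schwarz, the first inequality of (b). The second is immediate.

For the third, $M_f[t,j]=\int g_fz^{-t}z^j\,dm$. This is an inner product, in $L^2(dm)$ viewed as a real Hilbert space, of a vector depending on $t$ and a vector depending on $j$, both of modulus $|g_f|^{1/2}$. ∎

### 2.2 Poisson kernels

For $u\in\mathbb R$, let $r_u=\exp(-2\operatorname{arsinh}e^{-u})$ and $c_u=(1+e^{-2u})^{-1/2}$. The Poisson kernel at $r_u$ is
$$P_u(\theta)=\sum_{k\in\mathbb Z}r_u^{|k|}z^k=\frac{e^{-u}/c_u}{e^{-2u}+\sin^2(\theta/2)} .$$
Write $\|\cdot\|_{q,u}$ for the $L^q$ norm under the probability measure $P_u\,dm$. Direct integration gives
$$\int_a^\infty c_uP_u(\theta)\,du=\frac{2}{|1-z|}\arctan\frac{e^{-a}}{|\sin(\theta/2)|}.\tag{4}$$
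We also have
$$\|1-z^w\|_{2,u}^2=2(1-r_u^w)\le4we^{-u},\qquad\int_{\mathbb R}c_u(1-r_u^w)\,du=\sum_{j=0}^{w-1}\frac1{j+1/2}\in[H_w,2H_w].\tag{5}$$
For the integral, substitute $r_u=e^{-\lambda}$, which turns $c_u\,du$ into $d\lambda/(2\sinh(\lambda/2))$.

Taking $a=-\infty$ in (4), and using $\|h_f\|_{1,u}\ge h_f(r_u)$, we get
$$\pi\|g_f\|_1=\int_{\mathbb R}c_u\|h_f\|_{1,u}\,du\ \ge\int_{\mathbb R}c_uh_f(r_u)\,du\ \ge H(f).\tag{6}$$
The comparison of the two ends is Hardy's inequality.

### 2.3 Differential privacy

Let $P,Q$ be the output distributions on an arbitrary ordered pair of neighbors. A mechanism is $(\epsilon,\delta)$-differentially private if $P(A)\le e^\epsilon Q(A)+\delta$ for all events $A$. It is $\rho$-zCDP if the Rényi divergence of each order $\alpha>1$ is at most $\alpha\rho$, which implies $\mathrm{KL}(P\|Q)\le\rho$.

Adding $\mathcal N(0,\sigma^2\Delta^2I)$ to a function of $\ell_2$-sensitivity at most $\Delta$ gives the two privacy guarantees for the values of $\sigma$ in Theorem 4 [DR14, BS16].

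### 2.4 An extremal problem

For $s\in[0,1]$, Parseval's identity for $\sqrt{1-\sqrt s\,z}$ shows that
$$\mu(s):=\sum_{k\ge0}\binom{1/2}{k}^2s^k=\int|1-\sqrt s\,z|\,dm .$$
So $\mu$ is strictly convex, $\mu(0)=1$ and $\mu(1)=4/\pi$. The constant $C_*$ comes from the following lemma, which we prove in Appendix A.

**Lemma 7.** For every integrable non-increasing $F\ge0$ and every measurable $s:[0,\infty)\to[0,1]$,
$$\int_0^\infty uF(u)^2(1+s(u))\,du\le C_*\Big(\int_0^\infty F(u)\,\mu(s(u))\,du\Big)^2 .$$
Equality holds for $F=\mathbf 1_{[0,1]}$ and a continuous non-decreasing function $s_*$ that is $0$ on $[0,\pi/8]$ and $1$ on $[1/2,1]$.

## 3 Proofs of Results in Sections 1.1 and 1.2

Define the seminorm $N$ by $N(f)^2=\int\big|\sum_{n=1}^Tf(n)z^{n-1}\big|^2S\,dm$. All four theorems rest on two propositions.

**Proposition 8.** For all $f\in\mathcal G$, $\ \Lambda N(f)^2\le(C_{\mathcal G}+o(1))\ln\ell\cdot\|g_{\tilde f}\|_1^2$.

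**Proposition 9.** Fix $B>0$. Uniformly over all $J\ge0$ with $\int J\,dm\le B$,
$$\sup_{f\in\mathcal G}\frac{\mathcal E_J(f)}{\gamma_2(M_f)^2}\ge\frac{C_{\mathcal G}-o(1)}{B}\,\ln\ell .$$

### 3.1 Proof of Proposition 8

In this subsection we set $f(n)=0$ for $n>T$. This changes none of $M_f$, $N(f)$ and $\tilde f$.

**Sensitivity.** In $\pi\Lambda=\int_0^\pi d\theta/S$, put $\theta=e^{-u}$. The range $u<2\kappa$ contributes $O(\kappa^2)$. The range $2\kappa\le u\le\ell$ contributes at most $(1+o(1))\int_\kappa^\ell(1/u+\kappa/\ell)\,du$. The range $u>\ell$ contributes at most $1$, since $S\ge1/T$. Hence $\pi\Lambda\le(1+o(1))\ln\ell$, and it remains to prove
$$\pi N(f)^2\le(C_{\mathcal G}+o(1))\,\big(\pi\|g_{\tilde f}\|_1\big)^2.\tag{7}$$

**Splitting into scales.** The function $\omega$ is non-decreasing. So (4) with $a=\ln(1/|\theta|)-\kappa$ gives
$$\int_{\mathbb R}\omega(u)c_uP_u(\theta)\,du\ge\frac{2\,\omega(a)\arctan e^\kappa}{|1-z|}.$$
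Multiplying by $|h_f|^2$ and integrating, we obtain
$$\pi N(f)^2\le\frac\pi T\sum_nf(n)^2+(1+o(1))\int_{\mathbb R}\omega(u)\,c_u\|h_f\|_{2,u}^2\,du.\tag{8}$$
In particular, (5) and $\omega\le\ell/\kappa$ give
$$N(\mathbf 1_w)^2=O(\ell H_w/\kappa)\qquad(w\le T).\tag{9}$$

By (6) and (8), we must compare the $L^1$ and $L^2$ norms of $h_f$ at each scale $u$. We do so by expanding a square root.

**Claim 10.** Let $\psi$ be a polynomial with non-negative coefficients and $\psi(1)=1$, and let $s=\|\psi\|_{2,u}^2$. Then
$$\|1-\psi\|_{2,u}^2\le1+s,\qquad\|1-\psi\|_{1,u}\ge\mu(s)-2\psi(r_u).$$

*Proof.* The first quantity equals $1-2\psi(r_u)+s$.

For the second, write $\sqrt{1-\psi}=1-\sum_{k\ge1}b_k\psi^k$, where the numbers $b_k=|\binom{1/2}k|$ sum to $1$. Taking the squared modulus and integrating,
$$\|1-\psi\|_{1,u}=1-2\sum_{k\ge1}b_k\psi(r_u)^k+\sum_{j,k\ge1}b_jb_k\int\psi^j\,\overline{\psi}^{\,k}P_u\,dm .$$
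The first sum is at most $\psi(r_u)$. Every integral in the double sum is non-negative, because $\psi$ and $P_u$ have non-negative Fourier coefficients. Keep only the terms with $j=k$, and use $\int|\psi|^{2k}P_u\,dm\ge s^k$. ∎

**Lemma 11.** For every decay $f$ supported on $\{1,\dots,T\}$ there is a measurable $s:[0,\infty)\to[0,1]$ such that, with $H=H(f)$,

(a) $\displaystyle\pi N(f)^2\le\int_0^\infty\min\{u,\ell/\kappa\}\,F^2(1+s)\,du+o(H^2)$;

(b) $\displaystyle\pi\|g_f\|_1\ge\int_0^\infty F\mu(s)\,du-o(H)$;

(c) if $f$ is convex, then (a) also holds with $s$ replaced by $0$.

*Proof.* For $u\ge\kappa$ with $F(u)>0$, let
$$\psi_u=\frac1{F(u)}\sum_{w>e^u}p_wz^w,\qquad s(u)=\|\psi_u\|_{2,u}^2 .$$
For all other $u$, let $\psi_u=0$ and $s(u)=0$. For $u\ge\kappa$ we have
$$h_f=F(u)(1-\psi_u)+\sum_{w\le e^u}p_w(1-z^w).$$

Put $d(u)=2\sum_wp_we^{-|u-\ln w|/2}$. By (5), the terms of $d(u)$ with $w\le e^u$ bound the norm $\|\cdot\|_{2,u}$ of the last sum. The remaining terms bound $2F(u)\psi_u(r_u)$, since $r_u^w\le\exp(-we^{-u})\le(we^{-u})^{-1/2}$. With Claim 10 this gives, for $u\ge\kappa$,
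$$\|h_f\|_{2,u}\le F\sqrt{1+s}+d,\qquad\|h_f\|_{1,u}\ge F\mu(s)-d,\qquad h_f(r_u)\le F+d.\tag{10}$$

The error term $d$ is small. Insert the factor $u/\kappa\ge1$, and use Minkowski's inequality for the second bound:
$$\int_\kappa^\infty d\,du\le\frac2\kappa\sum_wp_w\int_0^\infty ue^{-|u-\ln w|/2}du=O(H/\kappa),\tag{11}$$
$$\Big(\int_\kappa^\infty u\,d^2\,du\Big)^{1/2}\le\frac2{\sqrt\kappa}\sum_wp_w\Big(\int_0^\infty u^2e^{-|u-\ln w|}du\Big)^{1/2}=O(H/\sqrt\kappa).\tag{12}$$

(a) The first term of (8) is $o(H^2)$, because $\|f\|_2\le\sum_wp_w\sqrt w\le H\max_{w\le T}\sqrt w/H_w=o(\sqrt T)H$. By (5) and Minkowski's inequality, the range $u<\kappa$ contributes $O(\kappa^{-1})\big(\sum_wp_w\sqrt{H_w}\big)^2=o(H^2)$. On the range $u\ge\kappa$, use (10) and (12). The main term is at most $H^2$ by (2), so the cross term and the factor $1+o(1)$ cost only $o(H^2)$.

(b) By (6), (10), (11) and (2),
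$$\int_{-\infty}^\kappa c_u\|h_f\|_{1,u}\,du\ge H-\int_\kappa^\infty(F+d)\,du\ge\int_0^\kappa F\,du-o(H).$$
On $[0,\kappa)$ we have $\mu(s)=1$. On $u\ge\kappa$, use (10), (11) and $c_u=1-o(1)$.

(c) Convexity means that $p_w$ is non-increasing. Let $u\ge\kappa$ and $n=\lfloor e^u\rfloor$. The terms with $n/2\le w\le n$ show that $d(u)=\Omega(e^up_{n+1})$. Since $P_u(0)\le2e^u$,
$$F^2s=\sum_{v,w>n}p_vp_wr_u^{|v-w|}\le F\,p_{n+1}P_u(0)=O(Fd).$$
Cauchy–Schwarz, (2) and (12) now give $\int uF^2s\,du=o(H^2)$. ∎

**Removing the taper.** We have $\mathbf 1_w-\tilde{\mathbf 1}_w=\frac1T\sum_{v\le w}(\mathbf 1_w-\mathbf 1_v)$ and $w/T\le H_w/H_T$. So (9) gives
$$N(\mathbf 1_w-\tilde{\mathbf 1}_w)=O\Big(\frac wT\cdot\frac{\ell}{\sqrt\kappa}\Big)=O(H_w/\sqrt\kappa).$$
Also $H(f)-H(\tilde f)\le\sum_wp_ww/T\le H(f)/H_T$. Together with (6), these bounds give
$$N(f)\le N(\tilde f)+o(H(f)),\qquad(1-o(1))H(f)\le H(\tilde f)\le\pi\|g_{\tilde f}\|_1.\tag{13}$$
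It therefore suffices to prove (7) with either $N(f)$ or $N(\tilde f)$ on the left. Below, Lemma 11 is applied to $\tilde f$, and $F$ is the function belonging to $\tilde f$.

*All decays.* Combine parts (a) and (b) with Lemma 7.

*Exponential decays.* The sequence $\tilde f$ is convex, being a product of non-negative non-increasing convex sequences. Part (c) and (2) give $\pi N(\tilde f)^2\le(\frac12+o(1))H(\tilde f)^2$.

*Polynomial decays.* Again $\tilde f$ is convex. We have $F(u)\le e^{-cu}$ and $H(f)\ge\int_0^\ell e^{-cu}du$. If $c\ell\ge\sqrt\kappa$, then $H(f)\ge(1-o(1))/c$ and $\int uF^2\,du\le1/(4c^2)$, which gives the constant $1/4$. Otherwise $H(f)\ge\ell/(e\sqrt\kappa)$, and the integral in part (c) is at most $(\ell/\kappa)H(f)=o(H(f)^2)$.

*Windows.* If $\sqrt T<w\le T$, then (9) gives $N(f)^2=o(H_w^2)$. If $w\le\sqrt T$, then part (a) with $s\le1$ and (2) give $\pi N(\tilde f)^2\le(1+o(1))H_w^2$. In this case $\|g_f-g_{\tilde f}\|_1\le\|f-\tilde f\|_2\le T^{-1/4}$, so (1) gives $\pi\|g_{\tilde f}\|_1\ge(4/\pi-o(1))H_w$.

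This proves (7) for each family. ∎

### 3.2 Proof of Proposition 9

We construct a hard decay at each time scale $e^a$, and then average over $a$.

**Lemma 12.** For each family there are an open interval $I\subseteq(0,\infty)$, a continuous $q:I\to[0,2]$, and a number $D>0$ with $\int_Iv\,q(v)\,dv=C_{\mathcal G}D^2$. There are also random decays $f_a\in\mathcal G$ such that, uniformly for $a\in[\kappa,\ell/\kappa]$:

(i) $\pi\|g_{f_a}\|_1\le(D+o(1))a$ for every outcome of $f_a$;

(ii) $\mathbb E|h_{\tilde f_a}(e^{i\theta})|^2\ge q(v)-o(1)$ at $|\theta|=e^{-av}$, uniformly for $v$ in any fixed compact subset of $I$.

*Proof.* We describe a decay by a random variable $W$ with $\Pr[W=w]=p_w$, so that $h_f=1-\mathbb Ez^W$. Then $\tilde f$ is described by $\min\{W,U\}$, where $U$ is independent and uniform on $\{1,\dots,T\}$. Hence $|h_f-h_{\tilde f}|\le2\Pr[W>U]$.

For the polynomial decay below, this probability is at most $T^{-1/a}/(1-1/a)=o(1)$. For the other decays it is at most $\mathbb EW/T=O(e^a/T)=o(1)$. So it suffices to prove (ii) without the taper.

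By symmetry take $\theta=e^{-u}>0$. Since $|h_f|\le2$,
$$\pi\|g_f\|_1=\int_0^\infty|h_f(e^{i\theta})|\,du+O(1).\tag{14}$$

*Polynomial and exponential decays.* Take $f_a(n)=n^{-1/a}$ and $f_a(n)=(1-e^{-a})^{n-1}$, respectively. In both cases $p_w$ is non-increasing.

For $u\ge0$, let $n=\lfloor e^u\rfloor$ and $b(u)=e^{-u}\sum_{w\le n}wp_w$. Then $\int_0^\infty b\,du=1$ and $b(u)\ge e^up_{n+1}/4$. Abel summation gives $|\sum_{w>n}p_wz^w|\le\pi e^up_{n+1}$. Using $|1-z^w|\le w\theta$ for $w\le n$, we get
$$|h_f(e^{i\theta})-F(u)|\le(1+4\pi)\,b(u).$$
In particular, (14) gives $\pi\|g_f\|_1\le\int F\,du+O(1)$.

- For the polynomial decay, $\int F\,du\le a$, $b(u)\le1/a$ and $F(av)=e^{-v}-o(1)$. Take $I=(0,\infty)$, $q(v)=e^{-2v}$ and $D=1$.
- For the exponential decay, $\int F\,du=\mathbb E\ln W\le\ln\mathbb EW=a$. Also $b(u)\le e^{u-a}$, and $F(av)=1-o(1)$ for $v<1$. Take $I=(0,1)$, $q=1$ and $D=1$.

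*Windows and all decays.* Let $s\equiv1$ for windows, and let $s=s_*$ from Lemma 7 for $\mathcal D$. Take $I=(0,1)$, $q=1+s$ and $D=\int_0^1\mu(s(v))\,dv$. Then $D^{-2}\int_Ivq\,dv$ equals $\pi^2/16$ and $C_*$, respectively.

Let $V\in[0,1]$ have distribution function $\sqrt s$. Given $V$, let $X$ be uniform on $\{0,\dots,\lfloor e^{aV}\rfloor-1\}$. Let $A=\lceil e^a\rceil$. For $w\in\{A+1,\dots,2A\}$, consider the decay described by $W=w+X$. We obtain $f_a$ by choosing $w$ uniformly. When $s\equiv1$, we have $X=0$, so $f_a$ is a window.

Here $h_f=1-z^w\chi$ with $\chi=\mathbb Ez^X$. Let $\theta=e^{-av}$.

- If $V\le v-a^{-1/2}$, then $|\mathbb E[z^X\mid V]-1|\le e^{-\sqrt a}$.
- If $V\ge v+a^{-1/2}$, then summing a geometric series gives $|\mathbb E[z^X\mid V]|\le2\pi e^{-\sqrt a}$.

Since $s$ is continuous, $\chi=\sqrt{s(v)}+o(1)$ uniformly on compact subsets of $I$. Averaging over $w$ gives $\mathbb E|h_{f_a}|^2\ge1+|\chi|^2-2\pi/(A\theta)$, which proves (ii).

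For (i), the range $u\ge a$ contributes $O(1)$ to (14), because $|h_f|\le3A\theta$. The rest is
$$a\int_0^1\big|1-\sqrt{s(v)}\exp(iwe^{-av})\big|\,dv+o(a).$$
For a constant $s_0$, the function $\varphi(y)=|1-\sqrt{s_0}\,e^{iy}|-\mu(s_0)$ is periodic with mean zero, so it has a bounded primitive. Substitute $y=we^{-av}\ge1$ and integrate by parts. This shows that the integral of $\varphi(we^{-av})$ over any subinterval of $[0,1]$ is $O(1/a)$, uniformly in $w$. Approximating $\sqrt s$ uniformly by step functions, we find that the last display equals $(D+o(1))a$. ∎

We now prove the proposition. Let $\mathcal R$ be the supremum in its statement. Fix $[v_0,v_1]\subset I$ and put $Q=\int_{v_0}^{v_1}vq(v)\,dv$. Write $u=\ln(1/|\theta|)$, and let $\Theta$ be the set of $\theta$ with $v_1\kappa\le u\le v_0\ell/\kappa$.

By Lemma 6(b), part (i) and $|1-z|\le|\theta|$, every $a\in[\kappa,\ell/\kappa]$ satisfies
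$$\mathcal R\,\frac{(D^2+o(1))\,a^2}{\pi^2}\ge\int_\Theta\frac{\mathbb E|h_{\tilde f_a}|^2}{\theta^2(4+J)}\,dm .$$
Multiply by $a^{-3}$ and integrate over $a$. For $\theta\in\Theta$, the range of integration contains $[u/v_1,u/v_0]$. By (ii) and the substitution $a=u/v$,
$$\int a^{-3}\,\mathbb E|h_{\tilde f_a}|^2\,da\ge\frac{Q-o(1)}{u^2}.$$
Cauchy–Schwarz then gives
$$\mathcal R\,\frac{D^2+o(1)}{\pi^2}\ln\ell\ \ge(Q-o(1))\int_\Theta\frac{dm}{\theta^2u^2(4+J)}\ \ge(Q-o(1))\frac{\big(\int_\Theta\frac{dm}{|\theta|u}\big)^2}{\int_\Theta(4+J)\,dm}.$$
The integral in the numerator equals $(1-o(1))\ln\ell/\pi$. The denominator is at most $B+o(1)$, since $m(\Theta)=o(1)$. Hence $\mathcal R\ge(Q/D^2-o(1))\ln\ell/B$. Letting $[v_0,v_1]$ exhaust $I$ completes the proof. ∎

### 3.3 Proof of Theorems 2, 3 and 4

Let $E:\mathbb R^T\to\mathbb R^{2T}$ prepend $T$ zeros. Let $\widehat M_f$ be the $T\times2T$ matrix of the map $\mathsf A_f$ in Algorithm 1. Put
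$$R=\Sigma^{-1/2}E,\qquad L_f=\widehat M_f\Sigma^{1/2}.$$
Then $L_fR=M_f$, and every row of $L_f$ has norm $N(f)$.

For a real vector $c$, Fourier inversion and Cauchy–Schwarz give
$$c_j^2\le\Big(\int\Big|\sum_kc_kz^k\Big|\,dm\Big)^2\le\Lambda\,c^\top\Sigma c .$$
Hence $\Sigma^{-1}[j,j]\le\Lambda$, and so $\|R\|_{1\to2}^2\le\Lambda$.

Proposition 8 and Lemma 6(b) now give the upper bounds in Theorems 2 and 3. The lower bounds follow from Lemma 6(a), Proposition 9 with $B=1$, and the inequalities $\|L\|_{2\to\infty}^2\ge\|L\|_F^2/T$ and $\gamma_F^2\le T\gamma_2^2$.

Algorithm 1 publishes $\Sigma^{1/2}\big(Rx+\mathcal N(0,\sigma^2\Lambda I)\big)$, so it is private. Its variance is $\sigma^2\Lambda N(f)^2$, which gives the first bound in Theorem 4.

For the second bound, divide the error of window $w$ at time $t$ by $H_w$. By (1), this gives $T^2$ centered Gaussians of variance $O(\sigma^2\ln\ell)$. Their largest absolute value $Z$ has expectation $O(\sigma\sqrt{\ell\ln\ell})$. By linearity, every decay truncated at $T$ has error at most $Z\,H(f)$ at all times. Finally, $H(f)=O(\gamma_2(M_f))$ by (13) and Lemma 6(b). ∎

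### 3.4 Proof of Theorem 5

We show that every private mechanism has a function $J$ as in Lemma 6(a). Let $x$ be uniform, $\xi=2x-\mathbf 1$ and $Y=\mathsf M(x)$. We include any randomness of the estimators in $Y$. Put
$$\tau_j=\mathbb E[\xi_j\mid\xi_{-j},Y],\qquad\beta_j=\mathbb E\tau_j^2 .$$

**Claim 13.** $4\beta_j/(1-\beta_j)\le B$.

*Proof.* Fix $\xi_{-j}$, and let $p,p'$ be the densities of $Y$ for $\xi_j=\pm1$ with respect to a common measure. Then $\tau_j=(p-p')/(p+p')$, and $Y$ has density $(p+p')/2$.

Under $(\epsilon,\delta)$-differential privacy, let $b=\tanh(\epsilon/2)$. Then
$$\mathbb E(\tau_j-b)_+=\frac{1-b}2\int(p-e^\epsilon p')_+\le\frac{(1-b)\delta}2,$$
and the same holds for $-\tau_j$. Since $\tau^2\le b^2+(1+b)(|\tau|-b)_+$ on $[-1,1]$, we get $\beta_j\le b^2+(1-b^2)\delta$.

Under zCDP,
$$\mathbb E\tau_j^2\le\mathbb E[\tau_j\operatorname{artanh}\tau_j]=\frac14\int(p-p')\ln\frac p{p'}\le\frac\rho2.$$
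Both bounds rearrange to the claim. ∎

Let $Z_j=2(\xi_j-\tau_j)/(1-\beta_j)$. This variable has mean zero given $(\xi_{-j},Y)$. So it is orthogonal to every square-integrable function of $Y$, and to $x_k$ for $k\ne j$. Also $\mathbb E[Z_jx_j]=1$ and $\mathbb EZ_j^2=4/(1-\beta_j)$.

It follows that $Z'=Z-2\xi$ satisfies $\mathbb E[Z'\xi^\top]=0$ and $\mathbb E(Z_j')^2=4\beta_j/(1-\beta_j)\le B$. Define $J(\theta)=\mathbb E|Z'^\top\overline{e_\theta}|^2$. Then
$$\int J\,dm\le B,\qquad\mathbb E|Z^\top\overline{e_\theta}|^2=4+J(\theta).$$

Let $\Delta_f=M_fx-\mathsf A_f(Y)$, which we may assume is square-integrable. Then $\mathbb E[\Delta_fZ^\top]=M_f$. By (3) and Cauchy–Schwarz,
$$|g_{\tilde f}(e^{i\theta})|^2\le\mathbb E|e_\theta^\top\Delta_f|^2\cdot(4+J(\theta)).$$
Dividing and integrating gives $\mathbb E\|\Delta_f\|_2^2/T\ge\mathcal E_J(f)$. Since $J$ does not depend on $f$, Proposition 9 finishes the proof. ∎

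**Remark 14 (Monotonicity is needed).** For unimodal weights the loss is $\Omega(\log T)$. Neither Lemma 6 nor the construction of $J$ uses monotonicity.

For $w\le T/4$, the tent $f(n)=(1-|n-1-w|/w)_+$ has a shifted Fejér kernel as its symbol, so $\gamma_2(M_f)\le1$. Taking real parts shows that $|g_{\tilde f}|\ge w/4$ on the band $\frac1{4w}<|\theta|\le\frac1{2w}$. As $w$ ranges over powers of two, these bands are disjoint. On one of them $4+J$ has integral $O(1/\log T)$, and Cauchy–Schwarz gives $\mathcal E_J(f)=\Omega(\log T)$.

## 4 Detailed Comparison with Prior Work

### 4.1 Algorithms for one decay

Shaping the noise spectrum to one given filter appears in Le Ny and Pappas [LP14] and in Fawaz et al. [FMN13]. Henzinger and Upadhyay [HU25] bound $\gamma_2(M_f)$ by a discrete $L^1$ norm of the symbol. Lemma 6(b) is a standard bound of this type, and we do not claim it as new.

A factorization built for one decay can be poor for another. The square root of the counting matrix [HUU23, HUU24] has $\|R\|_{1\to2}^2=\Theta(\log T)$, and its inverse has unit diagonal. It therefore loses a factor $\Omega(\log T)$ on the window of length one.

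Xiao et al. [XDW+21] compute a Gaussian mechanism that meets a finite list of variance targets. Definition 1 is a problem of that kind, with the target for each decay set by its own optimum.

### 4.2 Comparison with Bolot et al.

Bolot et al. [BFM+13] serve all windows under pure differential privacy. They give level $k$ of a dyadic tree a budget proportional to $k^{-\beta}$, for a fixed $\beta>1$. The idea of a budget that decreases slowly across scales is theirs.

A Gaussian version of their tree, with zCDP budgets proportional to $1/k$ up to height $\log T$, would already have variance $O(\sigma^2H_w^2\log\log T)$ for window $w$. Our main contributions are the lower bound for arbitrary mechanisms and the exact constants, including the one for all decays.

### 4.3 Unknown decay and unknown horizon

Jacobsen and Fawaz [JF25] count on unbounded streams using logarithmic perturbations of $(1-z)^{-1/2}$. In its middle range, our spectrum $S$ has the same leading shape as theirs.

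The two problems nevertheless behave differently. The hybrid construction of [CSS11, JF25] has variance $O(\log^2t)$ at time $t$, so not knowing the horizon costs only a constant factor. Theorem 5 shows that no such construction exists when the decay is unknown.

### 4.4 Lower bounds

Tight lower bounds for continual counting appear in [HUU23, BDL26, HL26]. They concern one workload, whereas the loss in Theorem 5 arises from the conflict between workloads.

The argument of Section 3.4 is a discrete form of the van Trees inequality [GL95]. Nikolov and Tang [NT24] give a related reduction from unbiased private mechanisms to Gaussian ones.

## A Missing Proofs from Section 2

### A.1 An auxiliary claim

**Claim 15.** We have $\mu'(0)=1/4$, $\mu'(1)=1/\pi$, and
$$\pi^2\int_0^1\mu'(s)^2\,ds=\frac72\zeta(3)-1-\frac{\pi^2}4.$$

*Proof.* Let
$$K(s)=\int_0^{\pi/2}\frac{d\phi}{\sqrt{1-s\sin^2\phi}}=\frac\pi2\sum_{j\ge0}\binom{-1/2}{j}^2s^j,\qquad E(s)=\int_0^{\pi/2}\sqrt{1-s\sin^2\phi}\,d\phi$$
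be the complete elliptic integrals, and let $G=E-(1-s)K$. Then $G(0)=0$ and $G(1)=1$. The standard differentiation formulas give $G'=K/2$ and $K'=G/(2s(1-s))$.

Comparing power series shows that $(\pi s\mu')'=K/2$. Hence $\pi\mu'=G/s$, which gives the two endpoint values. The same formulas give
$$\frac d{ds}\Big[(1-s)K^2-\frac{G^2}s\Big]=\frac{G^2}{s^2}-K^2 .$$
The bracket tends to $\pi^2/4$ at $0$ and to $-1$ at $1$. So
$$\pi^2\int_0^1\mu'^2\,ds=\int_0^1K^2\,ds-1-\frac{\pi^2}4.$$

The remaining integral is classical. The substitution $y=\tan(\phi/2)$ gives
$$K(s)=2\int_0^1\big(1-2(2s-1)y^2+y^4\big)^{-1/2}dy.$$
The integrand is the Legendre generating function $\sum_n\mathsf P_n(2s-1)y^{2n}$, and $\int_0^1\mathsf P_n(2s-1)^2ds=1/(2n+1)$. Integrate up to $y_0<1$, use orthogonality, and let $y_0\uparrow1$. This gives
$$\int_0^1K^2\,ds=\sum_{n\ge0}\frac4{(2n+1)^3}=\frac72\zeta(3).\qquad∎$$

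### A.2 Proof of Lemma 7

For fixed $s$, the square root of the left side is a norm in $F$, and $\int F\mu(s)\,du$ is linear in $F$. Up to a null set, every non-increasing integrable $F\ge0$ is a positive mixture of indicators $\mathbf 1_{[0,a]}$. By Minkowski's inequality and rescaling, it suffices to treat $F=\mathbf 1_{[0,1]}$. So we must show $Q\le C_*D^2$, where
$$Q=\int_0^1v(1+s(v))\,dv,\qquad D=\int_0^1\mu(s(v))\,dv .$$

Let $\Phi(y)=\min_{s\in[0,1]}\{\mu(s)-y(1+s)\}$. By strict convexity and Claim 15, the minimizer $\hat s(y)$ is unique. It equals $0$ for $y\le1/4$, equals $1$ for $y\ge1/\pi$, and equals $(\mu')^{-1}(y)$ in between. Moreover $\Phi'=-(1+\hat s)$.

Let $b=2/\pi$, so that $\Phi(b)=\mu(1)-2b=0$. Integration by parts and Fubini's theorem give
$$\Gamma:=\int_0^b\Phi\,dy=\int_0^by(1+\hat s(y))\,dy=\frac{b^2}2+\int_0^1\!\!\int_{\mu'(s)}^by\,dy\,ds=b^2-\frac12\int_0^1\mu'(s)^2ds .$$
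By Claim 15,
$$4\Gamma=\frac{18-7\zeta(3)}{\pi^2}+\frac12=\frac1{C_*}.$$

For any function $s$, the definition of $\Phi$ gives $D-bQ\ge\int_0^1\Phi(bv)\,dv=\Gamma/b$. Therefore
$$D\ge bQ+\Gamma/b\ge2\sqrt{Q\Gamma},$$
which is $Q\le C_*D^2$.

For $s_*(v)=\hat s(bv)$, the first inequality is an equality. So is the second, because the formula for $\Gamma$ gives $\Gamma=b^2Q$. This $s_*$ is $0$ for $v\le\pi/8$ and $1$ for $v\ge1/2$. ∎
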